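# Mini-batch $k$-means can take $\Omega((d/\epsilon)^{1.5}\sqrt k)$ iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwartzman proved that mini-batch $k$-means with a square-root learning rate stops within $O(d/\epsilon)$ iterations if it halts when the cost improves by less than $\epsilon$. For the stopping rule of scikit-learn, which measures how far the centers move, his bound is $O((d/\epsilon)^{1.5}\sqrt k)$. Is the extra factor only an artifact of the proof?

We show that it is not. Both bounds are tight up to constants once $k$ and $d$ are at least logarithmic. For sufficiently large batches, three centers already attain both bounds up to logarithmic factors. Three is the smallest such number for the scikit-learn rule, since with two centers it stops within $O(d/\epsilon)$ iterations.

## 1 Introduction

Implementations of mini-batch $k$-means [Scu10] usually stop when an iteration changes little. Schwartzman [Sch23] showed that such rules give iteration bounds that do not depend on the number of points. We determine how far his bounds can be improved.

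**Problem statement.** The input is a tuple $X$ of $n$ points in $[0,1]^d$. The cost of centers $\mathcal C=(\mathcal C^1,\dots,\mathcal C^k)$ on a tuple $A$ is
$$f_A(\mathcal C)=\frac1{|A|}\sum_{x\in A}\min_j\|x-\mathcal C^j\|^2 .$$
We write $\rho=d/\epsilon$ and assume that $\rho$ exceeds a large constant. The letters $c$ and $C$ denote small and large absolute constants. "W.h.p." means with probability at least $1-1/n$.

**Mini-batch $k$-means.** Iteration $t$ draws a batch $B_t$ of $b$ independent uniform points of $X$. Let $B_t^j$ consist of those closest to $\mathcal C_t^j$, and let $cm$ denote the mean. The update of [Sch23] is
$$\mathcal C_{t+1}^j=\mathcal C_t^j+\sqrt{|B_t^j|/b}\,\big(cm(B_t^j)-\mathcal C_t^j\big),$$
and a center that receives no points stays put. We consider two stopping rules.

- The *improvement rule* stops when $f_{B_t}(\mathcal C_t)-f_{B_t}(\mathcal C_{t+1})<\epsilon$.
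- The *movement rule*, taken from sklearn, stops when the *movement* $\sum_j\|\mathcal C_{t+1}^j-\mathcal C_t^j\|^2$ is below $\epsilon$.

By [Sch23], for any initial centers, w.h.p. the first rule stops within $O(\rho)$ iterations if $b=\tilde\Omega(\rho^2)$. The second stops within $O(\rho^{1.5}\sqrt k)$ iterations if $b=\tilde\Omega(k\rho^3)$.

**Related work.** Jourdan and Schwartzman [JS24] extend the first bound to kernels. Tang and Monteleoni [TM17] study vanishing learning rates. Pokojovy, Jobe and Lacoste-Julien [PJL26] obtain an $O(1/t)$ rate for Lloyd's algorithm by viewing it as a Frank–Wolfe method. These are all upper bounds, and we know of no earlier lower bound matching the iteration bound for the movement rule.

Lloyd's algorithm can need $\Omega(n)$ iterations with two centers [HS05], and superpolynomially or exponentially many with more centers [AV06, Vat11]. Those results count all iterations until exact convergence, however small their effect. Here a single small step ends the run.

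We borrow from Vattani [Vat11] the idea of a chain of gadgets in which each drives the next through several cycles. The engine of Section 5 was inspired by Whitney's function that is nonconstant on an arc of critical points [Whi35]. The density $s^{-3}$ used there was suggested by the known fact that every split of Student's $t_2$ distribution is a fixed point of Lloyd's algorithm.

**Our results.** Section 3 shows that for $k=2$ the movement rule stops within $O(\rho)$ iterations. This might suggest that the exponent $1.5$ can always be lowered.

Section 4 shows that the bound cannot even be improved by more than a constant factor. For $k\ge C\log\rho$ and $d\ge C\log(k\rho)$, we construct inputs that take $\Omega(\rho^{1.5}\sqrt k)$ iterations. For $k\le\rho$ this holds in the same range $b=\tilde\Omega(k\rho^3)$ as the upper bound. For larger $k$ we need $b=\tilde\Omega(k^2\rho^2)$.

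Section 5 gives a second construction, which takes $\Omega(\rho^{1.5}/\log^7\rho)$ iterations with three centers. It needs a sufficiently large batch, whose size we do not quantify. Thus for every $k\ge3$ and $d\ge C\log(k\rho)$, the worst case under the hypotheses of [Sch23] is $\tilde\Theta(\rho^{1.5}\sqrt k)$. Section 6 deduces that the $O(\rho)$ bound for the improvement rule is also tight.

Our lower bounds choose the initial centers. They make no claim about $k$-means++ seeding or about sklearn's own learning rate.

## 2 Preliminaries

We treat $\mathbb C$ as a Euclidean plane, with $\langle a,a'\rangle=\operatorname{Re}(\bar aa')$. Given a distribution $\mu$ and centers $\mathcal C$, let $p_j$ and $cm_j$ be the mass and mean of cluster $j$, with ties broken by index. The *ideal step* of center $j$ is
$$v_j=\sqrt{p_j}\,(cm_j-\mathcal C^j),$$
and is zero if $p_j=0$. A *$\xi$-run* for $\mu$ is a sequence of tuples of centers in which every step of every center is within distance $\xi$ of its ideal step. The $0$-run is called the *ideal run*.

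**Lemma 1.** *Suppose that $X$ and the initial centers lie in a convex set of diameter $O(1)$, and that $b\ge C\xi^{-2}\log(nkT)$. Then w.h.p. the first $T$ iterations form a $\xi$-run for the uniform distribution on $X$.*

*Proof.* The centers stay in the convex set. Condition on $\mathcal C_t$ and put $\hat p=|B_t^j|/b$. The actual step minus the ideal step equals
$$(\sqrt{\hat p}-\sqrt{p_j})(cm_j-\mathcal C_t^j)+\sqrt{\hat p}\,(cm(B_t^j)-cm_j).$$
The Chernoff bound, together with $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$, gives $\Pr[|\sqrt{\hat p}-\sqrt{p_j}|\ge\sqrt{z/b}]\le2e^{-z}$.

Given $|B_t^j|=b'>0$, the points of $B_t^j$ are independent and uniform in cluster $j$. So $\|cm(B_t^j)-cm_j\|$ has expectation $O(1/\sqrt{b'})$. By the bounded differences inequality [McD89], it is $O(\sqrt{z/b'})$ with probability at least $1-e^{-z}$, for $z\ge1$.

Both terms are therefore $O(\sqrt{z/b})$. Take $z=\ln(3nkT)$ and a union bound. ∎

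Let $m$ be a power of two. An *instance* consists of a distribution and initial centers in $\mathbb R^m\times\mathbb R^m$, such that every support point and initial center $(x,x')$ has $\|x\|_1=O(1)$ and $\|x'\|_\infty=O(m^{-1/2})$.

**Lemma 2.** *Suppose that every $\xi$-run on an instance with $k$ centers has movement at least $\delta^2$ in each of its first $T$ steps. Let $d\ge2m$, $\epsilon\le cd\delta^2$ and $n\ge\mathrm{poly}(k,m,1/\xi)$. Then there are $n$ points and $k$ initial centers in $[0,1]^d$ such that, for every $b\ge C\xi^{-2}\log(nkT)$, w.h.p. the movement exceeds $\epsilon$ in each of the first $T$ iterations. Any number of idle centers may be added.*

*Proof.* Intersections of $k$ half-spaces have VC dimension $\mathrm{poly}(k,m)$. By [VC71], for $n\ge\mathrm{poly}(k,m,1/\theta)$ some $n$-point sample of $\mu$ gives every such set its mass up to $\theta/m$.

A cluster is an intersection of $k-1$ half-spaces. Integrating over one further coordinate half-space shows that the sample also gives $I_j=\int_{\text{cluster }j}(x-\mathcal C^j)\,d\mu$ up to $O(\theta)$, for all bounded $\mathcal C$. Now $v_j=I_j/\sqrt{p_j}$ and $\|I_j\|=O(p_j)$. Considering $p_j\le2\theta$ and $p_j>2\theta$ separately, we see that sampling changes $v_j$ by $O(\sqrt\theta)$. Take $\theta=c\xi^2$. By Lemma 1, the algorithm on the sample w.h.p. performs a $\xi$-run for $\mu$.

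Next apply the orthogonal Hadamard matrix to the first block, so that all coordinates are $O(m^{-1/2})$. Scale by $c\sqrt m$, repeat each coordinate $\lfloor d/2m\rfloor$ times, pad with zeros, and translate into $[0.4,0.6]^d$. This map commutes with the updates and multiplies squared distances by $\Theta(d)$. Extra centers placed at the origin never receive a point. ∎

## 3 Warm-up: two centers

A center can move far while gaining little only if its cluster is light. With two centers, a light cluster forces the cost to be close to that of a single center, which leaves little to gain.

Rescale the cube to diameter $1$, so that the threshold becomes $\delta^2=1/\rho$. Let $\bar x$ be the mean of $X$ and put $u=f_X((\bar x))-f_X(\mathcal C)\in[-1,1]$.

**Lemma 3.** *Let $k=2$ and $\xi=c\delta^3$. A step of a $\xi$-run within the cube that has movement at least $\delta^2$ increases $u$ by $\Omega(\delta^2\max\{\delta,\sqrt{|u|}\})$.*

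*Proof.* Even with the old assignment, the ideal step lowers the cost by
$$\sum_jp_j(2\sqrt{p_j}-p_j)\|cm_j-\mathcal C^j\|^2\ \ge\ P:=\sum_j\sqrt{p_j}\,\|v_j\|^2 .$$
Some center has $\|v_j\|\ge\delta/2$, and hence $\sqrt{p_j}\ge\delta/2$. With $p=\min(p_1,p_2)$, this gives $P\ge\frac{\delta^2}4\max\{\delta/2,\sqrt p\}$. That is enough when $p\ge|u|/2$.

Suppose $p<|u|/2$. The variance decomposition gives $u\le p_1p_2\|cm_1-cm_2\|^2\le p$, so $u<0$. Let $j$ be the heavier cluster. Assigning all points to $\mathcal C^j$ shows that $\|\mathcal C^j-\bar x\|^2\ge|u|$. On the other hand, $\|cm_j-\bar x\|\le p\le\sqrt{|u|}/2$. Thus $P\ge|u|/12$. Together with $P\ge\delta^3/8$, this gives $P=\Omega(\delta^2\sqrt{|u|})$.

The deviation from the ideal step changes the cost by at most $2\xi\le P/2$. ∎

The run therefore spends $O(1/\delta)$ steps with $|u|\le\delta^2$, and $O(\sqrt a/\delta^2)$ steps with $|u|\in[a,2a]$ for each $a\ge\delta^2$. Summing over dyadic $a$ and applying Lemma 1 gives the following.

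**Theorem 4.** *For $k=2$ and $b\ge C\rho^3\log(n\rho)$, the movement rule stops within $O(d/\epsilon)$ iterations w.h.p.*

## 4 Main result

**Proof outline.** We need about $k$ centers, each with mass about $1/(k\rho)$, that stay at constant distance from their cluster means for a very long time. We drive them with a gear train.

A *wheel* is a closed curve of points, called *teeth*, which two consecutive centers divide into halves. The division advances by one tooth per iteration. Each wheel has a third as many teeth as the previous one, and a third of its mass. A *spring* turns the first wheel, and the last wheel comes in about $k$ copies. We prescribe all assignments in advance, solve for the centers, and then tune the wheels so that every prescribed center is the nearest one.

**Section preliminaries.** Fix $L\ge1$ and let $K=k-L-1\ge1$. The centers are numbered $-1,0,\dots,L$. For $0\le j\le L$, wheel $j$ is shared by centers $j-1$ and $j$ and has mass $w_j=3^{-j}w_0$. The cluster masses will be $p_j=2w_j$ and $p_{-1}=2w_0$, where $w_0$ is chosen so that they sum to $1$.

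Center $L$ and wheel $L$ come in $K$ copies, which divide $p_L$ and $w_L$ equally. The learning rates are therefore $\alpha_j=\sqrt{p_j}$ for $j<L$, and $\alpha_L=\sqrt{p_L/K}$.

Let $\lambda>0$ be a small constant. Through Lemma 6, implicit constants do not depend on $\lambda$. Wheel $j$ has $N_j=3^{L-j}N_L$ teeth, and we put $\omega_j=2\pi/N_j$. Choose $N_L$ divisible by $8$ with $\lambda/2\le\omega_L/\alpha_L\le\lambda$. Then
$$\lambda_j:=\omega_j/\alpha_j\le3^{j-L}\lambda .$$
The run will last $T=N_0/8$ steps.

**The wheels.** Take orthogonal complex coordinates $\mathbf e_0,\dots,\mathbf e_L$. The teeth of wheel $j$ have equal masses and lie at
$$e^{\mathrm i\omega_js}\,\mathbf e_j+\mathrm i\beta_je^{3\mathrm i\omega_js}\,\mathbf e_{j+1},\qquad s\in\mathbb Z+\tfrac12\pmod{N_j}.$$
The real numbers $\beta_j$ are chosen below, with $\beta_{-1}=\beta_L=0$. Terms with index $L+1$ are omitted.

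The *plan* is that at time $t$, tooth $s$ belongs to center $j$ if $\sin\phi>0$, where $\phi=\omega_j(s-t)$, and to center $j-1$ otherwise. Teeth then supply at most a third of each cluster's mass. The rest is a single point, the *anchor* of that center, which is zero in these coordinates.

Put $a_j=w_j/(N_j\sin(\omega_j/2))$. By summing geometric series, the weighted sum of the teeth of wheel $j$ planned for center $j$ is
$$h_j(t)=\mathrm ia_je^{\mathrm i\omega_jt}\mathbf e_j-\beta_ja_{j+1}e^{\mathrm i\omega_{j+1}t}\mathbf e_{j+1}.$$
The other half sums to $-h_j(t)$. So the planned mean of cluster $j$ is $(h_j-h_{j+1})/p_j$, where $h_{-1}=h_{L+1}=0$.

We define the planned center $j$ by multiplying coordinate $l$ of $h_j(t)-h_{j+1}(t)$ by
$$G_{j,l}=\frac{\alpha_j}{p_j(\alpha_j+e^{\mathrm i\omega_l}-1)} .$$
Coordinate $l$ is proportional to $e^{\mathrm i\omega_lt}$, so this center satisfies the ideal update for the planned cluster exactly. Its norm does not depend on $t$.

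The inner product of tooth $s$ of wheel $j$ with the planned difference $\mathcal C_t^j-\mathcal C_t^{j-1}$ is
$$S_j(\phi)=\operatorname{Re}\big(A_je^{-\mathrm i\phi}+B_je^{-3\mathrm i\phi}\big),$$
where
$$\begin{aligned}
A_j&=a_j\big[\mathrm i(G_{j,j}+G_{j-1,j})+\beta_{j-1}G_{j-1,j}\big],\\
B_j&=\beta_ja_{j+1}\big[-G_{j,j+1}+\mathrm i\beta_j(G_{j,j+1}+G_{j-1,j+1})\big].
\end{aligned}$$
We want $S_j$ to have the sign of $\sin\phi$. In particular we need $S_j(0)=0$, which says that the drive on wheel $j$ balances its load and its friction. The friction terms form a geometric series, and this is why the whole train loses only a constant factor.

**Lemma 5.** *There are $\beta_j=O(\lambda)$ such that $S_j(\phi)/\sin\phi\ge1/10$ for $1\le j\le L$ and $\sin\phi\ne0$. Moreover, $\operatorname{Im}A_0\ge1/5$ and $|\operatorname{Re}A_0|+|B_0|=O(\lambda)$.*

*Proof.* Every $G_{j',l}$ appearing in $A_j$ or $B_j$ equals $(1+O(\lambda_j))/p_{j'}$. Every $a_l$ appearing there equals $(1+O(\lambda_j))w_l/\pi$. So for $j\ge1$ and $|\beta_j|\le1$,
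$$6\pi S_j(0)=(1+O(\lambda_j))\beta_{j-1}-\beta_j+O(\lambda_j),$$
and the error terms do not depend on $\beta_{j-1}$.

Solve $S_j(0)=0$ for $\beta_{j-1}$, successively for $j=L,\dots,1$. This gives $\beta_{j-1}=\beta_j+O(\lambda_j)$. Since $\sum_j\lambda_j=O(\lambda)$, all $\beta_j$ are $O(\lambda)$.

Hence $\operatorname{Im}A_j\ge\frac2{3\pi}-O(\lambda)\ge\frac15$ and $|\operatorname{Re}A_j|+|B_j|=O(\lambda)$ for all $j\ge0$. For $j\ge1$ we now have
$$S_j(\phi)=\operatorname{Im}A_j\sin\phi+\operatorname{Im}B_j\sin3\phi+\operatorname{Re}B_j(\cos3\phi-\cos\phi).$$
The claim follows from $|\sin3\phi|\le3|\sin\phi|$ and $|\cos3\phi-\cos\phi|\le2|\sin\phi|$. ∎

**The spring.** To drive wheel $0$ we add a complex coordinate $\mathbf e_*$. Put $\kappa=-S_0(0)/(2\lambda)=O(1)$, and define
$$z(t)=\lambda\Big(\sqrt{1-(t/N_0)^2}+\mathrm it/N_0\Big),\qquad \hat z(t)=z(t)+\frac{z(t+1)-z(t)}{\alpha_0},$$
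$$o_s=-N_0\big(\hat z(s+\tfrac12)-\hat z(s-\tfrac12)\big).$$
For $|s|<N_0/4$, give tooth $s$ of wheel $0$ the new coordinate $\mathrm i\kappa+o_s$, and give the opposite tooth $\mathrm i\kappa-o_s$.

Between times $t$ and $t+1$, center $0$ trades tooth $t+\frac12$ for its opposite. This changes its mean by $\hat z(t+1)-\hat z(t)$, and the mean of cluster $-1$ by the negative of that. We can therefore place the anchors of centers $0$ and $-1$ at bounded positions so that their planned means are $\hat z(t)$ and $2\mathrm i\kappa-\hat z(t)$ for $0\le t\le T$. The planned centers are then $z(t)$ and $2\mathrm i\kappa-z(t)$. All other points and centers are zero in this coordinate.

**The labels.** The *score* of a tooth $x$ of wheel $j$ is $\frac12(\|x-\mathcal C^{j-1}\|^2-\|x-\mathcal C^j\|^2)$. Since $|z(t)|$ is constant, the planned score for $j\ge1$ is $S_j(\phi)$ plus a bounded constant that depends only on $j$. For $j=0$ and $|s|<N_0/4$ it is such a constant plus
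$$S_0(\phi)+\langle o_s,\,2z(t)-2\mathrm i\kappa\rangle,\tag{1}$$
and (1) changes sign for the opposite tooth.

We use the second block of coordinates to cancel these constants and to keep all other centers away. Take $m=O(L+\log k)$ large enough. Random signs give a vector $u_a\in\{\pm m^{-1/2}\}^m$ for each center $a$, copies included, with $|\langle u_a,u_{a'}\rangle|\le1/10$ for $a\ne a'$.

Let $R$ be a large constant, and give center $a$ the label $Ru_a$. Give all teeth of the wheel shared by $a$ and $a'$ the label
$$R(u_a+u_{a'})/2+\vartheta(u_a-u_{a'})/R,$$
where $\vartheta=O(1)$ is chosen to cancel that wheel's constant. Each center always holds half of each of its wheels. So we can label its anchor to make the mean label of its cluster equal $Ru_a$ at all times. The anchor's label has the form
$$Ru_a+R\sum_{a'}\theta_{a'}(u_a-u_{a'})+O(1/R),\qquad\theta_{a'}\ge0,\quad\sum_{a'}\theta_{a'}\le1.$$
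This completes an instance in the sense of Section 2. Its initial centers are the planned centers at time $0$.

**Lemma 6.** *For $0\le t\le T$, every point is closest to the center planned for it. The margin in squared distance is $\Omega(\omega_j)$ between the two centers that share a tooth of wheel $j$, and at least $1$ in every other comparison.*

*Proof.* In the other comparisons the labels give a margin of $\Omega(R^2)-O(1)$. The remaining coordinates contribute $O(1)$, so a large $R$ suffices.

Every tooth of wheel $j$ has $|\sin\phi|\ge\sin(\omega_j/2)$, so Lemma 5 settles $j\ge1$.

For $j=0$ and $|s|<N_0/4$ we have $\pi/N_0\le|\phi|\le3\pi/4$. By construction $\operatorname{Im}o_s=-\lambda$ and $o_s=-N_0z'(s)+O(\lambda/N_0)$. Also $\langle z'(s),z(s)\rangle=0$ and $|z(t)-z(s)|=O(\lambda|\phi|)$. Hence $\langle o_s,z(t)\rangle=O(\lambda^2|\phi|)$, and (1) equals
$$S_0(\phi)-S_0(0)+O(\lambda^2|\phi|)=\operatorname{Im}A_0\sin\phi+O(\lambda|\phi|).$$
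For small $\lambda$, its ratio to $\sin\phi$ is at least $1/10$. The opposite teeth follow by symmetry. ∎

**Putting everything together.** Let $\xi=c\min_{0\le j\le L}\alpha_j\omega_j$. We claim that in a $\xi$-run, center $j$ stays within $\xi/\alpha_j$ of its planned position. If this holds at time $t$, then by Lemma 6 and $\alpha_{j-1}\ge\alpha_j$, all assignments are as planned. The next error is then at most $(1-\alpha_j)\xi/\alpha_j+\xi=\xi/\alpha_j$. This also shows that every step is within $2\xi$ of the planned step.

In the plan, coordinate $L$ of each copy of center $L$ has modulus $|a_LG_{L,L}|=\Theta(1)$ and rotates by $\omega_L$ per step. Thus the movement is $\Omega(K\omega_L^2)=\Omega(3^{-L})$ throughout. Moreover,
$$T=\Theta(3^{1.5L}\sqrt K),\qquad\xi^{-2}=O(K3^{3L}+K^23^{2L}).$$
Choose $L$ so that $3^L$ is a small constant multiple of $\rho$, and apply Lemma 2. For $k\ge C\log\rho$ we have $K\ge k/2$, and we obtain our main theorem.

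**Theorem 7.** *Let $k\ge C\log\rho$, $d\ge C\log(k\rho)$ and $n\ge\mathrm{poly}(k,\rho)$. There are $n$ points and $k$ initial centers in $[0,1]^d$ such that, for every $b\ge Ck\rho^2(\rho+k)\log(nk\rho)$, w.h.p. the movement exceeds $\epsilon$ in each of the first $\Omega((d/\epsilon)^{1.5}\sqrt k)$ iterations.*

## 5 Three centers suffice

**Proof outline.** We now put all the wheels between two heavy centers. This *engine* can make about $\rho$ ticks, and we make it wait before each one. During the wait, a light center travels along one side of a polygon, which takes about $\sqrt\rho$ iterations. On the way it collects enough mass to release the engine. The engine ticks and takes that mass back, and the light center starts along the next side.

**Parameter range.** In this section $o(\cdot)$ refers to $L\to\infty$, uniformly in time and in the wheel index. Set
$$\eta=\frac1L,\quad M=19^2,\quad r_j=\frac{19^{-j}}4,\quad\gamma=\frac\eta{19},\quad\sigma=\gamma r_L\sin\eta,\quad h=\sqrt{r_L}.$$
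Thus $\sigma=\Theta(\eta^2h^2)$.

Points have the form $(x,y)$, and lie entirely in the first block of Section 2. Here $y\in\mathbb R^3$, while $x$ has complex coordinates $\mathbf e_0,\dots,\mathbf e_{L+1},\mathbf e_*$ and a real coordinate $\mathbf e_\circ$. The distribution is invariant under $x\mapsto-x$. In the ideal run, the heavy centers are therefore $(\pm w,y')$ and the light center is $(0,Y)$.

**The engine.** For $0\le j\le L$, wheel $j$ has mass $\pi r_j/2$, spread uniformly in $\phi$ over the points $(x_j(\phi),0)$, where
$$x_j(\phi)=e^{\mathrm i\phi}\mathbf e_j+\eta e^{\mathrm iM\phi}\mathbf e_{j+1}.$$
Let $z(\phi)=\eta(\sqrt{4-\phi^2}+\mathrm i\phi)$. For $|\phi|<\pi/2$, add $z'(\phi)\mathbf e_*$ to $x_0(\phi)$ and subtract it from $x_0(\phi+\pi)$.

The weighted sum of the teeth in the arc $(\theta-\pi,\theta)$, minus that of the other teeth, is
$$g_j(\theta)=-\mathrm ir_j\Big(e^{\mathrm i\theta}\mathbf e_j+\frac\eta Me^{\mathrm iM\theta}\mathbf e_{j+1}\Big).$$
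For $j=0$ and $|\theta|\le1$ there are two further terms. One is $r_0z(\theta)\mathbf e_*$, which we include in $g_0$. The other is a constant vector of norm $O(\eta)$. Each $g_j$ has constant norm and satisfies $g_j'=r_jx_j$. Define
$$w_\circ=\mathbf e_\circ+\mathrm i\,\frac{\gamma r_0\sin\eta}\eta\,\mathbf e_*-\frac{1.1\sigma}\eta\,\mathbf e_{L+1}.$$
Its second term drives wheel $0$, and its third term brakes wheel $L$ at $M$ positions.

Call a state *regular* if $Y$ lies in the plane $\Pi=\mathbb R^2\times\{10\}$ and
$$w=w_\circ+(1+\tau)\sum_{j=0}^Lg_j(\theta_j)-\ell+E,\tag{2}$$
subject to the following conditions.

- $|\tau|$, $\|\ell\|$ and $\|y'\|$ are $O(\sigma)$, and $\ell\in\mathbb C\mathbf e_L+\mathbb R\mathbf e_\circ$.
- $\|E\|\le\eta^{1.5}\sigma$ and $|\theta_0|\le1$.
- For $1\le j\le L$, the angle $D_j=M\theta_{j-1}-\theta_j$ lies in $(0,2\eta)$, and the *tension* $F_j=\sin D_j/\sin\eta$ satisfies $|F_j-1|\le\zeta_j:=r_L/(100r_j)$.

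Up to an additive constant, $\|\sum_jg_j(\theta_j)\|^2$ equals $2\gamma\sum_{j\ge1}r_j^2\cos D_j$. Since $|D_j-\eta|=O(\eta\zeta_j)$, there is a fixed $U$ such that $\|w-w_\circ\|^2=U+O(\sigma)$ in all regular states.

**The traps.** A *trap at $y\in\Pi$* is a pair of points $(\pm x,y)$ with $x=w_\circ+a\mathbf e_\circ+\nu\mathbf e_L$, where $a$, $\nu$ and $y$ are bounded. Its mass is that of the pair. We will always have $a>40$, so that $\langle x,w\rangle>0$. Expanding the distances shows that in a regular state the light center holds the trap when
$$\|Y-y\|^2<U-\|w_\circ\|^2+\|y\|^2-2a-2\langle\nu\mathbf e_L,w\rangle+O(\sigma).$$
So a trap acts as a disc in $\Pi$. If $\nu=0$, the choice of $a$ prescribes its squared radius up to $O(\sigma)$.

Other traps are switched by the engine. Put $\theta_l^*=(2\pi l+\pi/2)/M$ and $\nu_0=1/(2-2\cos(\pi/M))$. With $\nu=\mathrm i\nu_0e^{\mathrm i\theta_l^*}$ and a suitable $a$, the squared radius is $h^2(\Psi_l+o(1))$, where
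$$\Psi_l=2\nu_0\big(\cos(\theta_L-\theta_l^*)-\cos(\pi/M)\big)\le1 .$$

Let $P_l$, for $l$ modulo $M$, be the vertices of a fixed regular $M$-gon in $\Pi$ with unit sides. Side $l$ runs from $P_{l-1}$ to $P_l$. The *depth* of a point on this side is its distance from $P_l$. Side $l$ carries the following traps, and only the last two have $\nu\ne0$.

| Trap | Depth | Mass | Squared radius |
|---|---|---|---|
| starter | $2/3$ | $\eta^2\sigma^2$ | $(1/3+2h)^2+O(\sigma)$ |
| ramp | each $s\in[4h,1/2]$ | density $\sigma^2s^{-3-\eta}$ | $s^2/4+O(\sigma)$ |
| catcher | $0$ | $\eta\sigma$ | $10^4h^2(\Psi_l+o(1))$ |
| trigger | $0$ | $M\sigma/(5\nu_0)$ | $h^2(\Psi_l+o(1))$ |

Since $h^{-\eta}=O(1)$, a ramp has mass $O(\sigma^2/h^2)=O(\eta^2\sigma)$. All traps together have mass $O(\sigma)$. We spread each trap's parameter $a$ uniformly over an interval of length $\sigma$. This stays within the stated errors and gives ties measure zero.

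The remaining mass, which exceeds $1/2$, goes to an anchor pair $(\pm x_a,0)$. Choose $x_a$ so that the mass-weighted sum of $x_a$ and all trap vectors $x$, plus the constant vector from wheel $0$, equals $w_\circ$. Then $\|x_a\|\le2$ and $\langle x_a,w\rangle>0$. Teeth and anchors are within distance $4$ of a heavy center, so the light center never holds them.

We start from $M\theta_L=-0.6$, all $D_j=\eta$, $Y=P_{-1}$, and $\tau,\ell,E,y'$ all zero.

Let $q=O(\sigma)$ be the mass of the light cluster, and let $\alpha=\sqrt{(1-q)/2}$ be the learning rate of the heavy centers. A superscript $+$ denotes the next iteration. The *running average* $\Lambda$ of a quantity $\Lambda'$ starts at zero and obeys $\Lambda^+=(1-\alpha)\Lambda+\alpha\Lambda'$. We take
$$\Lambda'=\chi\,\frac M5\sin(\theta_L-\theta_l^*)$$
when the light center holds a fraction $\chi$ of trigger $l$, and $\Lambda'=0$ when it holds no trigger. Holding trigger $l$ requires $\Psi_l\ge-o(1)$, so $|\Lambda|\le\pi/5+o(1)<0.63$.

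**Lemma 8.** *As long as $|\theta_L|\le2\pi M^{L-1}$, the ideal run stays regular. Each step changes $\theta_L$ by $\alpha\sigma V/r_L$, where*
$$|V-(1-1.1\cos M\theta_L-\Lambda)|\le0.02 .$$
*If $V\ge0.05$, then $w$ moves by $\Omega(\eta\sigma)$.*

*Proof.* We argue by induction. In a regular state, the function $\phi\mapsto\langle x_j(\phi),w\rangle/r_j$ and its derivative are within $o(1)$ of $\sin(\theta_j-\phi)$ and its derivative. For $j=0$ there are two small jumps, both far from the zeros. The function changes sign under $\phi\mapsto\phi+\pi$. It is therefore positive exactly on an arc $(\theta_j'-\pi,\theta_j')$, where
$$\theta_j'-\theta_j=(1+o(1))\langle x_j(\theta_j),w\rangle/r_j.$$

Let $\ell'$ be the integral of $x-w_\circ$ over the traps held by the light center. By the choice of the anchor,
$$w^+-w_\circ=(1-\alpha)(w-w_\circ)+\frac\alpha{1-q}\Big(\sum_jg_j(\theta_j')-\ell'\Big).\tag{3}$$
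Set $\theta_j^+=\theta_j+\alpha(\theta_j'-\theta_j)$, and let $\ell$ and $\tau$ be the running averages of $\ell'$ and $q/(1-q)$. Like $y'$, they are averages of quantities of size $O(\sigma)$, so the first regularity condition persists.

We have $\langle x_L(\theta_L),\ell'\rangle=\sigma(\Lambda'+o(1))$. The averaging weights decay geometrically, and earlier steps of $\theta_L$ were $O(\eta^2)$. Hence $\langle x_L(\theta_L),\ell\rangle=\sigma(\Lambda+o(1))$.

Put $F_0=1$ and $F_{L+1}=1.1\cos M\theta_L+\Lambda$. Substituting (2), and using $\langle x_j(\theta),g_j(\theta)\rangle=0$, gives
$$\langle x_j(\theta_j),w\rangle=\gamma r_j\sin\eta\,(F_j-F_{j+1})+o(\sigma)\qquad(0\le j\le L).$$
Since $F_j-F_{j+1}=O(r_L/r_j)$, it follows that
$$\theta_j'-\theta_j=\frac\sigma{r_L}\big(F_j-F_{j+1}+o(r_L/r_j)\big)=O(\sigma/r_j).\tag{4}$$
For $j=L$ this is the claim about $V$, because $|F_L-1|\le0.01$.

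Taylor expansion in (3), with $\|g_j''\|=O(r_j)$, gives
$$E^+=(1-\alpha)E+O\Big(\sum_j\sigma^2/r_j\Big)=(1-\alpha)E+O(\eta^2\sigma).$$
So the bound on $E$ persists.

For $1\le j\le L$, (4) yields
$$F_j^+=F_j+\alpha\gamma\big[M(F_{j-1}-F_j)+F_{j+1}-F_j+o(\zeta_j)\big].$$
Here $|F_{j-1}-1|\le\zeta_j/19$ and $|F_{j+1}-1|\le300\zeta_j$, also at $j=1$ and $j=L$. Therefore
$$|F_j^+-1|\le\zeta_j\big[1-\alpha\gamma(362-19-300-o(1))\big]\le\zeta_j .$$
Each $D_j$ changes by $O(\eta^2)$, so it remains in $(0,2\eta)$. Also $|\theta_0|\le M^{-L}|\theta_L|+O(\eta)<1$. This proves regularity.

Finally, by (2), coordinate $L+1$ of $w$ moves by $\alpha\eta\sigma|V|+o(\eta\sigma)$. ∎

Next we show that the ramp pulls the light center forward. The *pull* of a set of traps is the integral of $y-Y$ over it, taken in the direction of the side.

**Lemma 9.** *In a regular state, suppose that $Y$ projects to depth $S\in[10h,0.7]$ on a side and lies within $2hS$ of that side. Then the part of its ramp held by the light center has mass $O(\sigma^2/S^2)$ and pull $\Omega(\eta\sigma^2/S)$.*

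*Proof.* Depth $s$ is held when $(s-S)^2<s^2/4+O(\eta^2S^2)$. Up to errors of $O(\eta^2S)$ at the endpoints, this means $2S/3<s<2S$. The mass bound follows.

If $S\ge1/2$, all held depths lie ahead of $Y$ and include $[0.47,0.49]$. The pull is then $\Omega(\sigma^2)$.

If $S<1/2$, cutting the ramp off at $1/2$ only removes backward pull. So the pull is at least
$$\sigma^2S^{-1-\eta}\Big(\int_{2/3}^2(1-u)u^{-3-\eta}\,du-O(\eta^2)\Big).$$
We have $\int_{2/3}^2(1-u)u^{-3}\,du=0$. On this interval, $(1-u)(u^{-\eta}-1)\ge c\eta(1-u)^2$. The integral above is therefore $\Omega(\eta)$. ∎

Write $\psi=M\theta_L-2\pi l$. *Round $l$* lasts from the first time $\psi\ge-0.6$ until the first time $\psi\ge2\pi-0.6$. It *starts properly* if, at its beginning, $\Lambda=o(1)$ and $\|Y-P_{l-1}\|\le1.1h$. Round $0$ starts properly.

**Lemma 10.** *Suppose that round $l<M^L$ starts properly. Then it is finite, it lasts $\Omega(1/\sigma)$ iterations, and in each of them some center moves by $\Omega(\eta\sigma)$. Round $l+1$ then starts properly.*

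*Proof.* By Lemma 8, each step changes $\psi$ by $\Theta(\eta^2)V$. We first record three facts about the engine. They use $1-1.1\cos0.6>0.09$ and $1-1.1\cos0.2<-0.07$.

(a) Until $\psi$ reaches $0.6$, we have $\Lambda\le o(1)$, so $\psi$ cannot drop below $-0.6$. During this time $\Psi_l\ge1/2$ and $\Psi_{l-1}\le-1/2$. Before the light center touches trigger $l$, we have $\Lambda=o(1)$, so $\psi$ cannot pass $-0.2$.

(b) Suppose that $\psi\le0.6$ and the whole trigger has been held for the last ten iterations. Then $\Lambda\le-0.19$, so $V\ge0.05$.

(c) While $\psi$ runs from $0.6$ to $2\pi-0.6$, we have $V\ge0.05$. On $[\pi/2,3\pi/2+0.1]$ this holds because $V\ge1-0.11-0.63-0.02$. Before that interval, $\Lambda\le o(1)$. After it, the trigger has been off for $\Omega(\eta^{-2})$ iterations, so $\Lambda=o(1)$.

We now follow the light center through three stages.

*Stage 1: until its depth $S$ is at most $10h$.* We claim that it holds only traps of side $l$ and stays within $2hS$ of that side.

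While it holds only such traps, a step multiplies its distance from the line of the side by $1-\sqrt q$, whereas $S^+\ge(1-\sqrt q)S$. So the distance bound persists.

Now consider the other traps. The previous catcher and trigger are off, by (a). Measured along side $l-1$, the previous ramp discs lie at least $1.9h$ behind $P_{l-1}$, while $Y$ is at most $1.1h$ behind it. The next starter is out of reach because $S>10h$. All other discs are at distance $\Omega(1)$ from side $l$. This proves the claim.

For $S\ge0.7$, the starter is held, and every held trap is at least $1/30$ ahead. The forward step is thus at least $\eta\sigma/30$. It is also $O(\sigma)$, since $q=O(\sigma^2)$. So this part alone takes $\Omega(1/\sigma)$ iterations.

For $10h<S<0.7$, let $q_0$ be the mass held at $P_l$. The starter's pull is $O(\eta^2\sigma^2)$ in absolute value. By Lemma 9, the total pull is $\Omega(\eta\sigma^2/S)+q_0S$, and $q=O(\sigma^2/S^2)+q_0$. The forward step is the pull divided by $\sqrt q$, which is
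$$\Omega\big(\eta S\sqrt{\sigma^2/S^2+q_0}\big)=\Omega(\eta\sigma).$$
All steps are $o(h)$, so the stage ends before the trigger is touched.

*Stage 2: until $\psi$ reaches $0.6$.* By (a), the whole catcher, of mass $\eta\sigma$, is held. The held traps away from $P_l$ consist of ramp mass $O(\eta^2\sigma)$ within distance $O(h)$, and possibly the next starter. The mean of the light cluster is therefore $P_l+o(h)$. So $Y$ approaches $P_l$, in steps of length $O(h\sqrt\sigma)$.

By (a), the stage cannot end before $\|Y-P_l\|\le(1+o(1))h$. Once $\|Y-P_l\|\le h/2$, the whole trigger is held. By (b), the stage then ends within $O(\eta^{-2})$ iterations, during which $Y$ moves by $o(h)$. Thus $\|Y-P_l\|\ge0.4h$ throughout, and every step has length at least $\sqrt{\eta\sigma}\,h/3\ge\eta\sigma$.

*Stage 3: the rest of the round.* By (c), this takes $O(\eta^{-2})$ iterations and ends with $\Lambda=o(1)$. By Lemma 8, $w$ moves by $\Omega(\eta\sigma)$ in each of them. By Cauchy–Schwarz, each step of $Y$ has length at most $(\int_{\text{held}}\|y-Y\|^2)^{1/2}=O(h\sqrt\sigma)$. So $Y$ moves by $o(h)$ in total, and ends within $1.1h$ of $P_l$. ∎

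**Putting everything together.** There are $M^L=\Theta(\eta^4/\sigma^2)$ rounds. With $\delta=c\eta\sigma$, some center of the ideal run therefore moves by at least $2\delta$ in each of the first
$$T=\Omega(\eta^4/\sigma^3)=\Omega(\eta^7/\delta^3)$$
steps.

Ties have measure zero along this run. By dominated convergence, the ideal step is continuous at each of these finitely many states, including in directions that break the symmetry. Hence for some $\xi>0$, every $\xi$-run has movement at least $\delta^2$ for $T$ steps. Choose $L=\Theta(\log\rho)$ so that $\delta^2$ is a large constant multiple of $1/\rho$, and apply Lemma 2.

**Theorem 11.** *Let $k\ge3$ and $d\ge C\log\rho$. There are $n_0$ and $b_0$, depending only on $\rho$, with the following property. For every $n\ge n_0$ there are $n$ points and $k$ initial centers in $[0,1]^d$ such that, for every $b\ge b_0\log n$, w.h.p. the movement exceeds $\epsilon$ in each of the first $\Omega((d/\epsilon)^{1.5}/\log^7(d/\epsilon))$ iterations.*

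The engine alone shows that Theorem 4 is tight up to logarithms for large batches. Delete the traps, the light center and the last term of $w_\circ$. The proof of Lemma 8 then applies with $F_{L+1}=0$ and gives $V\ge0.98$. So two centers keep moving by $\Omega(\eta\sigma)$ for at least $M^L=\Omega(\rho/\log^6\rho)$ iterations.

## 6 Application to the improvement rule

Lemma 16 of [Sch23] states that an iteration with $k_0$ centers and movement greater than $\epsilon_0$ improves the batch cost by more than $\epsilon_0^{1.5}/\sqrt{k_0d}$. It was used there to transfer an upper bound from the improvement rule to the movement rule. It also transfers our lower bounds in the opposite direction.

Given $\epsilon$ and $k_0$, set $\rho_0=(\rho/\sqrt{k_0})^{2/3}$ and $\epsilon_0=d/\rho_0$. Then $\epsilon_0^{1.5}/\sqrt{k_0d}=\epsilon$, $\rho_0^{1.5}\sqrt{k_0}=\rho$ and $k_0\rho_0^3=\rho^2$. Apply Theorem 7 with $k_0=\lceil C\log\rho\rceil\le\rho_0$, or Theorem 11 with $k_0=3$, at threshold $\epsilon_0$. Leave the remaining centers idle.

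**Theorem 12.** *Let $d\ge C\log\rho$ and let $n$ be sufficiently large.*

1. *If $k\ge C\log\rho$, there are an input and initial centers on which, for every $b\ge C\rho^2\log(n\rho)$, the improvement rule w.h.p. takes $\Omega(d/\epsilon)$ iterations.*
2. *If $k\ge3$, there are an input and initial centers on which, for every sufficiently large $b$, it w.h.p. takes $\Omega((d/\epsilon)/\log^7(d/\epsilon))$ iterations.*

## References

[AV06] D. Arthur and S. Vassilvitskii. How slow is the $k$-means method? *SoCG*, 2006.

[HS05] S. Har-Peled and B. Sadri. How fast is the $k$-means method? *Algorithmica* 41, 2005.

[JS24] B. Jourdan and G. Schwartzman. Mini-batch kernel $k$-means. arXiv:2410.05902, 2024.

[McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[PJL26] M. Pokojovy, J. M. Jobe and S. Lacoste-Julien. Lloyd's $K$-means clustering algorithm is Frank-Wolfe in disguise. *AISTATS*, 2026. arXiv:2607.25190.

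[Sch23] G. Schwartzman. Mini-batch $k$-means terminates within $O(d/\epsilon)$ iterations. *ICLR*, 2023. arXiv:2304.00419.

[Scu10] D. Sculley. Web-scale $k$-means clustering. *WWW*, 2010.

[TM17] C. Tang and C. Monteleoni. Convergence rate of stochastic $k$-means. *AISTATS*, 2017.

[Vat11] A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45, 2011.

[VC71] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 1971.

[Whi35] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal* 1, 1935.
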